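# Agnostic Markovian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a Markovian bandit have large state spaces, the index must come from a function class, and that class will usually miss the Gittins index. Competing with its best member is hard because the chance of observing one arm's trajectory depends on the unknown laws of the others, so importance weights cannot be computed. For $n$ independent arms, effective horizon $H$, and any finite class $\mathcal F$, we obtain regret $\tilde O(H\sqrt{nK\log|\mathcal F|})$ over $K$ episodes. The guarantee needs no realizability, Markov property, or bound on the state space. We show that it is optimal up to logarithmic factors, and that no polynomial guarantee exists for dependent arms.

## 1 Introduction

Markovian bandits (Gittins, 1979) model the allocation of effort among projects that evolve only while being worked on. With known dynamics the solution is classical: compute an index for each state and work on the project with the largest index. With unknown dynamics and few states, one can learn the model (Gast et al., 2022). Often the state is a rich object, such as a learning curve or the partial output of a computation, and it is natural to fit the index with a linear model or a neural network (Dhankhar et al., 2024). Such a model is rarely exact, so the appropriate benchmark is the best policy it can express.

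Standard tools give poor guarantees against this benchmark. Treating each policy as an arm costs $\sqrt{|\mathcal F|K}$. Importance sampling over action sequences costs a factor exponential in the horizon. Sampling each arm separately and then committing costs $K^{2/3}$.

We give what is, to our knowledge, the *first square-root regret bound for a misspecified class of index policies that is polynomial in $n$, $H$ and $\log|\mathcal F|$*. After normalizing returns by $H$, it matches the rate for one-step contextual bandits up to logarithmic factors.

The paper proceeds as follows.

- We reduce an episode to the selection of one of $n$ independent items, where only the selected item is seen (Section 2).
- We show that near-optimal play, ordered by its record lows, yields unbiased estimates of the unknown observation probabilities. This leads to the regret bound, for finite classes and for classes of finite VC dimension (Section 3).
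- We prove a matching lower bound, and a superpolynomial lower bound for dependent arms (Section 4).

## 2 Problem Setting

The algorithms use one consequence of this section: *an index policy gives each arm a score, and the episode ends on the arm with the highest score.*

**Rested Bandits.** There are $n\ge2$ arms and $K\ge2$ episodes. In each episode, arm $i$ has a hidden sequence $(x_{i,t},r_{i,t})_{t\ge1}$ of states in $\mathcal X$ and rewards in $[0,1]$. The learner sees the current state of each arm. The $t$-th pull of arm $i$ pays $r_{i,t}$ and moves that arm to $x_{i,t+1}$. After each pull the episode ends with probability $1-\beta$, independently of everything else. We write $H=1/(1-\beta)$.

Each arm's sequence has an arbitrary unknown law, which is the same in every episode. Sequences are independent across episodes and, except in Theorem 4.2, across arms. Markov chains with independent initial states are a special case.

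**Index Policies.** A function $f:\mathcal X\to\mathbb R$ defines the policy that pulls the arm whose current state maximizes $f$. Ties go to the larger arm number. The value $V(\pi)$ of a policy is its expected reward in an episode, which equals its expected $\beta$-discounted return.

**Regret.** Given a class $\mathcal F$ of index functions, a learner that uses policy $\pi_k$ in episode $k$ has regret

$$\mathbf{Reg}(K)\doteq K\sup_{f\in\mathcal F}V(f)-\mathbb E\sum_{k=1}^K V(\pi_k).$$

The learner may use any policy, and no relation between $\mathcal F$ and the arms is assumed.

**Reduction to Selection.** Attach the termination coins to the pulls of each arm, and let $T_i$ be the first pull of arm $i$ whose coin ends the episode. The *item* of arm $i$ is

$$z_i=(i,\ x_{i,1},\dots,x_{i,T_i},\ y_i),\qquad y_i\sim\mathrm{Bernoulli}(r_{i,T_i}).$$

Items are independent, with laws $P_1,\dots,P_n$. The *label* of $z_i$ is $y(z_i)=y_i$, and its *score* is

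$$s_f(z_i)\doteq\Big(\min_{t\le T_i}f(x_{i,t}),\ i\Big).$$

Scores are ordered lexicographically, so different arms never tie.

Suppose an episode played with $f$ ends on arm $j$. When $j$ was pulled in its state of least index, every other arm $i$ was in a state $x_{i,t}$ of lower priority with $t\le T_i$. Hence $z_j$ has the highest score. We call it the *winner*. The learner observes the winner in full, tossing the coin for its label itself.

The last pull is the $t$-th with probability $\beta^{t-1}/H$. Therefore

$$V(f)=Hv(f),\qquad v(f)\doteq\mathbb E\,\Phi^f(z_1,\dots,z_n),$$

where $\Phi^f$ is the label of the highest-scoring item. The same description applies when $f$ is played on a subset of the arms. In particular, playing arm $i$ alone draws an item from $P_i$.

**Propensities.** Let $\nu=\sum_iP_i$, a measure of mass $n$, and write $\nu[h]=\int h\,d\nu$. Let $W_i^f$ and $Y_i^f$ be the score and label of the highest-scoring item among the arms other than $i$. For an item $z$ of arm $i$, define

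$$p^f(z)\doteq\Pr\big(W_i^f<s_f(z)\big),\qquad \varphi^f(z)\doteq\mathbb E\Big[\mathbf 1\{W_i^f<s_f(z)\}\big(y(z)-Y_i^f\big)\Big].\tag{1}$$

By independence, the winner has law $p^f\,d\nu$. Moreover,

$$\nu[p^f]=1,\qquad|\varphi^f|\le p^f,\qquad \mathbb E[\Phi^f\mid z_i]=\varphi^f(z_i)+\mathbb E\,Y_i^f.\tag{2}$$

For a distribution $\mu$ on $\mathcal F$, a superscript $\mu$ denotes the average over $f\sim\mu$.

**The Difficulty.** Our algorithm maintains a set of surviving policies. An episode is *ordinary* if it plays a survivor on all arms, and *forced* otherwise. To reach accuracy $\varepsilon$ within the desired regret, we can afford about $n/\varepsilon^2$ ordinary episodes but only $n/\varepsilon$ forced ones.

Ordinary episodes reveal items with the unknown bias $p^f$. Estimating this bias from forced episodes leaves an error of order $\sqrt\varepsilon$. The bias must therefore be learned from ordinary episodes, even though $W_i^f$ is hidden whenever arm $i$ wins.

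## 3 Algorithms

All proofs are in the appendix. We treat finite classes first and then reduce infinite classes to them.

### 3.1 Finite Index Class

The algorithm runs in phases $M=2,4,8,\dots$ until the $K$ episodes are used. For sufficiently large absolute constants $C_0$ and $C_1$, set

$$L=\lceil C_0\ln(nK|\mathcal F|)\rceil,\quad N=nM^2,\quad \alpha=\frac1{nM},\quad \Lambda=1+\ln M,\quad \varepsilon_M=\frac{C_1\sqrt\Lambda}{M}.$$

> **Algorithm 1: Elimination.** Start with $\mathcal G=\mathcal F$. In each phase:
>
> 1. *Pilot.* Draw $ML$ tuples $(z_1,\dots,z_n)$ by forced episodes. Compute $\hat p^f,\hat\varphi^f$ from (1) under the empirical law of these tuples. Set
> $$\chi^f=\mathbf 1\{\hat p^f\ge4/M\},\qquad\bar p^f=\chi^f\hat p^f,\qquad\bar\varphi^f=\chi^f\hat\varphi^f.$$
> 2. *Design.* Let $Q_1$ be uniform on $\mathcal G$. For $t=1,\dots,nML$, draw an item $\zeta_t$ from a uniformly random arm and set
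> $$Q_{t+1}(g)\propto Q_t(g)\left(1+\frac{\alpha\,\bar p^g(\zeta_t)}{\bar p^{Q_t}(\zeta_t)+\alpha}\right).$$
> Let $\mu$ be the average of $Q_1,\dots,Q_{nML}$.
> 3. Run Algorithm 3 independently $L$ times, and let $\tilde v(g)$ be a median of its outputs for $g$.
> 4. Keep the $g\in\mathcal G$ with $\tilde v(g)\ge\max_{g'\in\mathcal G}\tilde v(g')-2\varepsilon_M$.

An item is *active* for $f$ if $\chi^f(z)=1$. Within an arm, active items score higher than inactive ones. We write $q^f\doteq\chi^fp^f$.

A *reference sample* consists of $M$ items from each arm, drawn by forced episodes. Its empirical measure $\hat\nu$ gives each item mass $1/M$. For any item $z$, let $k_f(z)$ be the number of reference items of the same arm with score at most $s_f(z)$, or $1$ if there are none.

Algorithm 2 returns a random function $\omega$ with mean $q^f$. Its first episode reveals $W_i^f$ for every losing arm. For the winning arm $j$, the episode reveals only an upper bound on $W_j^f$. The algorithm resolves this by following record lows until another arm wins. It cuts the search off at a random depth and reweights to compensate.

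> **Algorithm 2: Probe.** The inputs are $f$ and a reference sample.
>
> 1. Play $f$. Let $u$ be the winner and $j$ its arm. Set $\sigma_i=s_f(u)$ for $i\ne j$.
> 2. Draw $R$ uniformly from $\{1,\dots,M\}$. If $R=1$, set $\ell=-\infty$. Otherwise let $\ell$ be the $R$-th smallest reference score of arm $j$.
> 3. While $u$ belongs to arm $j$, is active, and has $s_f(u)>\ell$: play $f$ until a winner scores strictly below $u$, and replace $u$ by that winner. If $R=1$, omit arm $j$ in these episodes.
> 4. Set $\sigma_j=s_f(u)$. Return the function defined on items $z$ of arm $i$ by
> $$\omega(z)=\chi^f(z)\,\mathbf 1\{\sigma_i\le s_f(z)\}\cdot\begin{cases}1&i\ne j,\\ \frac{M}{k_f(z)}\mathbf 1\{R\le k_f(z)\}&i=j.\end{cases}$$

Algorithm 3 evaluates each policy on a reference sample, which has error of order $M^{-1/2}$. It then uses ordinary episodes to cancel the first-order part of that error, leaving an error of order $\sqrt\Lambda/M$.

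> **Algorithm 3: Estimate.** Each probe, and each episode in step 2, uses a fresh $f\sim\mu$.
>
> 1. Draw a reference sample and run $N$ probes. Let $\tilde q$ be their average, and set $b^g=\bar\varphi^g/(\tilde q+\alpha)$.
> 2. Play $N$ episodes. Let $A(g)$ be the average of $\chi^f(u)\,b^g(u)$, where $u$ is the winner.
> 3. Draw a new reference sample $\hat\nu$ and run $N$ probes with it. Let $B(g)$ be the average of $\hat\nu[b^g\omega]$.
> 4. Let $U(g)$ be the average of $\Phi^g$ over all $M^n$ tuples from the new sample.
> 5. Return $\hat v(g)=U(g)+A(g)-B(g)$ for all $g\in\mathcal G$.

**Theorem 3.1.** *For independent arms and any finite $\mathcal F$, Algorithm 1 satisfies*

$$\mathbf{Reg}(K)\le O\Big(H\sqrt{nK\ln(nK|\mathcal F|)}\,(\ln K)^{5/2}\Big),$$

*with an absolute implied constant.*

**Proof.** See Appendix A.1.

*Remark 3.1.* The proof uses only the selection problem of Section 2. It therefore also gives a guarantee for choosing among independent candidates by a scoring rule when even the features of rejected candidates go unrecorded.

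*Remark 3.2.* One can compute $U(g)$ by sorting the reference scores, without enumerating tuples. The algorithm does enumerate $\mathcal F$, so the result is statistical rather than computational.

### 3.2 Infinite Index Class

An index policy depends on $f$ only through comparisons. Let $d\ge1$ bound the VC dimension of the sets $\{(x,x'):f(x)\ge f(x')\}$, $f\in\mathcal F$. We assume the usual measurability conditions.

**Theorem 3.2.** *For independent arms, there is an algorithm with $\mathbf{Reg}(K)\le\tilde O(H\sqrt{ndK})$, where $\tilde O$ hides powers of $\ln(ndHK)$.*

**Proof.** See Appendix A.2.

*Remark 3.3.* This covers indices that are linear in $d$ arbitrary features, with no norm or margin condition.

## 4 Lower Bounds

The first lower bound shows that Theorem 3.1 is tight in all four parameters, up to logarithmic factors.

**Theorem 4.1.** *Let $n\ge8$, $d\ge1$, $K\ge nd$ and $\beta\in[1/2,1)$. There is a class with $|\mathcal F|\le n^{8d}$ such that every learner has $\mathbf{Reg}(K)\ge H\sqrt{ndK}/768$ on some instance with independent Markov arms.*

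**Proof.** See Appendix E.1.

The second allows the arms' sequences an arbitrary joint law, still drawn independently in each episode.

**Theorem 4.2.** *Let $\beta=1/2$, $2\le k<n$ and $K\le\binom nk/6$. There is a class with $|\mathcal F|=\binom nk$ such that every learner has $\mathbf{Reg}(K)\ge4^{-k}K$ on some instance whose arms are $(k-1)$-wise independent.*

**Proof.** See Appendix E.2.

Fixing a large $k$ and letting $n$ grow rules out every bound of the form $\mathrm{poly}(n,H,\log|\mathcal F|)\,K^{1-c}$ with $c>0$. Thus independence cannot be weakened to independence of any fixed order.

## 5 Related Work

The episodic model is that of Gast et al. (2022). For $S$ states per arm and large $K$, they obtain regret $\tilde O(H^{3/2}S\sqrt{nK})$. They allow dependent initial states, but need $S$ to be small. Duff (1995) and Dhankhar et al. (2024) learn Gittins indices by Q-learning, the latter also with neural networks. We know of no regret bound for these methods under misspecification.

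For Pandora's box, Atsidakou et al. (2024) and Belloni et al. (2026) allow the distributions to change with a context, but assume that the index is realizable. Agarwal et al. (2024), Liu et al. (2025) and Hu and Ghuge (2026) study regret for monotone stochastic optimization problems. Under semi-bandit feedback an inspected box yields an unbiased sample, so the propensity problem of Section 2 does not arise.

Kearns et al. (1999) evaluate many policies on shared trajectory trees, which gives the $K^{2/3}$ baseline. Jia et al. (2023) study when agnostic reinforcement learning is tractable over arbitrary dynamics, whereas we exploit the product structure of the dynamics. Our elimination scheme and design condition follow Dudík et al. (2011), whose propensities are known. Neu and Bartók (2013) estimate propensities by resampling the learner's own randomness. Ours depend on the environment.

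The running minimum of the index is Weber's (1992) prevailing charge. Recovering marginals from the value and identity of a maximum is the competing risks problem (Kaplan and Meier, 1958), studied for auctions by Cherapanamjeri et al. (2022). Tsiatis (1975) showed that this recovery is impossible without independence. Algorithm 2 draws on the link between records and hazards (Shorrock, 1972) and on randomized truncation (Rhee and Glynn, 2015). Algorithm 3 is a control variate for the first-order terms of Hoeffding's (1948) decomposition. Theorem 4.1 adapts the change-of-measure argument of Auer et al. (2002), and Theorem 4.2 uses a standard hidden parity.

## 6 Conclusions and Future Work

For independent stationary arms, competing with an arbitrary class of index policies has minimax regret $H\sqrt{nK\log|\mathcal F|}$ up to logarithmic factors. The class need not approximate the Gittins index.

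Two questions remain. The first is whether the same rate is attainable with an optimization oracle in place of enumeration. The second is whether it extends to policies that are not index policies. For such policies the competition an arm faces is no longer a single score, and Algorithm 2 does not apply.

## A Regret Bound Proofs

Throughout, $C$ denotes an absolute constant that may change between lines.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a class of events induces at most $\Gamma$ patterns on any $2m$ points. Then, with probability at least $1-\delta$, the empirical law $\hat P$ of $m$ independent draws from $P$ satisfies

$$\Big|\sqrt{\hat P(E)}-\sqrt{P(E)}\Big|\le2\sqrt{\frac{\ln(8\Gamma/\delta)}m}\quad\text{for every event $E$ in the class.}\tag{3}$$

### A.1 Proof of Theorem 3.1

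If $K<nL$, the regret is at most $HK\le H\sqrt{nKL}$. Assume $K\ge nL$.

A completed phase lasts at least $LN=nLM^2$ episodes. So only phases with $M\le M_*\doteq2\sqrt{K/(nL)}$ can start, and $M_*\le K$. For the analysis, let all these phases run to completion.

Call a phase *good* if the conclusions of Lemmas B.1 and B.2 hold and $|\tilde v(g)-v(g)|\le\varepsilon_M$ for all $g\in\mathcal G$.

Given the first two conditions, Lemma D.1 and Chebyshev's inequality show that, for large $C_1$, each run of Algorithm 3 is $\varepsilon_M$-accurate for a given $g$ with probability at least $3/4$. The median then fails with probability at most $e^{-L/8}\le1/(K^2|\mathcal F|)$. Each phase is therefore good with conditional probability at least $1-3/K^2$. There are at most $K$ phases, so failures contribute at most $3H$ to the regret.

While phases are good, a maximizer of $v$ survives, and every survivor of phase $M$ is within $4\varepsilon_M$ of it. An ordinary episode of phase $M$ thus has regret at most $CH\sqrt\Lambda/M$. This holds trivially in the first phase too. A forced episode has regret at most $H$.

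Given a pilot satisfying Lemma B.1, Lemma C.1(a) bounds the expected number of forced episodes in phase $M$ by

$$2nML+L\big(2nM+2N\Lambda/M\big)\le CnML\Lambda.$$

It bounds the expected number of ordinary episodes by

$$L\big(N+2N(1+\Lambda^2)\big)\le CnM^2L\Lambda^2.$$

The phase therefore contributes at most $CHnML\Lambda^{5/2}$. Summing over powers of two up to $M_*$ gives $CH\sqrt{nKL}\,(\ln K)^{5/2}$. ∎

### A.2 Proof of Theorem 3.2

Assume $K\ge n$, since the claim is otherwise trivial. Let $\bar T=\lceil H\ln(nK)\rceil$, and call a tuple of items *short* if every $T_i\le\bar T$. A tuple fails to be short with probability at most $n\beta^{\bar T}\le1/K$. Let $w_f$ map a short tuple to its winning arm under $f$, and every other tuple to $0$.

Draw $m=\lceil\sqrt{dK/n}\rceil$ tuples by forced episodes. On any $2m$ tuples, $w_f$ is determined by at most $2m(n\bar T)^2$ comparisons. By Sauer's lemma it has at most $\Gamma=(2m(n\bar T)^2+1)^d$ patterns. Let $\mathcal F'$ contain one function for each pattern on the drawn tuples.

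Apply (3) to the events $\{w_f\ne w_{f'}\}$. With probability at least $1-1/K$, every $f\in\mathcal F$ has a representative $f'\in\mathcal F'$ with

$$v(f)-v(f')\le\frac{4\ln(8\Gamma^2K)}m+\frac1K.$$

Run Algorithm 1 on $\mathcal F'$ for the remaining episodes. The total regret is at most $H\cdot\tilde O(nm+Kd/m+\sqrt{ndK})=\tilde O(H\sqrt{ndK})$. ∎

## B Proofs of the pilot and design lemmas

Fix a phase with $M\le K$.

**Lemma B.1.** *With probability at least $1-K^{-2}$, every $f\in\mathcal F$ satisfies:*

- *(a) $p^f\ge1/M$ on active items, and $q^f\ge\bar p^f/4$ everywhere;*
- *(b) $\nu[(\varphi^f-\bar\varphi^f)^2]\le9/M$;*
- *(c) $\nu[\chi^f]\le\Lambda$.*

**Proof.** Consider the events $\{W_i^f<w\}$ and $\{W_i^f<w,\ Y_i^f=y\}$ over all $f,i,w,y$. They induce at most $3n|\mathcal F|(2ML+1)$ patterns on $2ML$ tuples. For large $C_0$, the right side of (3) with $m=ML$ and $\delta=K^{-2}$ is at most $M^{-1/2}$. Work on this event and drop $f$ from the notation.

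(a) On an active item, $\sqrt p\ge\sqrt{\hat p}-M^{-1/2}\ge\sqrt{\hat p}/2\ge M^{-1/2}$. On an inactive item, $\bar p=0$.

(b) On an inactive item, $\sqrt p\le3M^{-1/2}$, so $\varphi^2\le p^2\le9p/M$.

Since labels are binary, for an item $z$ of arm $i$,

$$\varphi(z)=(2y(z)-1)\Pr\big(W_i<s(z),\ Y_i=1-y(z)\big),$$

and the same formula holds for $\hat\varphi$ under the empirical law. On an active item, this gives

$$|\varphi-\hat\varphi|\le M^{-1/2}\big(\sqrt p+\sqrt{\hat p}\big)\le3\sqrt{p/M}.$$

Integrate the two cases, using $\nu[p]=1$.

(c) Let $u$ be the winner and $G$ the distribution function of $s(u)$. Then $p(z)\ge G(s(z))$ for every $z$, and $\Pr(G(s(u))\le t)\le t$. Since $u$ has law $p\,d\nu$, part (a) gives

$$\nu[\chi]=\mathbb E\frac{\chi(u)}{p(u)}\le\mathbb E\min\Big\{M,\frac1{G(s(u))}\Big\}\le\int_0^1\min\{M,1/t\}\,dt=\Lambda.\qquad∎$$

**Lemma B.2.** *Fix a pilot satisfying Lemma B.1. With probability at least $1-K^{-2}$, every $g\in\mathcal G$ satisfies*

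$$\nu\left[\frac{(\bar\varphi^g)^2}{q^\mu+\alpha}\right]\le12n.$$

**Proof.** Let $m=nML$, so that $\alpha m=L$. Define

$$X_t(g)=\frac{\alpha\,\bar p^g(\zeta_t)}{\bar p^{Q_t}(\zeta_t)+\alpha}\in[0,1].$$

The normalizer in each update is at most $1+\alpha$. Since $Q_{m+1}(g)\le1$,

$$\sum_{t\le m}\ln(1+X_t(g))\le\ln|\mathcal F|+L.$$

Write $\mathbb E_t$ for expectation given $\zeta_1,\dots,\zeta_{t-1}$. Because $1/(1+x)\le1-x/2$ on $[0,1]$, the process

$$\exp\sum_{\tau\le t}\Big(\tfrac12\mathbb E_\tau X_\tau(g)-\ln(1+X_\tau(g))\Big)$$

is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-K^{-2}$, every $g\in\mathcal G$ satisfies

$$\sum_{t\le m}\mathbb E_tX_t(g)\le2L+4\ln(K|\mathcal F|)\le3L.$$

Now $\mathbb E_tX_t(g)=(\alpha/n)\,\nu[\bar p^g/(\bar p^{Q_t}+\alpha)]$, which is convex in $Q_t$. Jensen's inequality gives $\nu[\bar p^g/(\bar p^\mu+\alpha)]\le3n$. The claim follows from $(\bar\varphi^g)^2\le\bar p^g$ and $q^\mu\ge\bar p^\mu/4$. ∎

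## C Proof of the probe lemma

**Lemma C.1.** *Fix a pilot satisfying Lemma B.1 and a survivor $f$. Run Algorithm 2 with a random reference sample.*

- *(a) In expectation it uses at most $1+\Lambda^2$ ordinary episodes and at most $\Lambda/M$ forced episodes.*
- *(b) For every item $z$, we have $0\le\omega(z)\le M$ and $\mathbb E[\omega(z)\mid\hat\nu]=q^f(z)$.*
- *(c) For every fixed bounded function $b$, we have $\mathbb E\big(\hat\nu[b\omega]\big)^2\le3\Lambda\,\nu[b^2q^f]$.*

**Proof.** Drop $f$ from the notation.

**(a)** Suppose $R=1$. The loop runs once if the first winner $u$ is active, and otherwise not at all. That iteration takes $1/p(u)$ forced episodes on average. The expected number of forced episodes is therefore

$$\frac1M\,\mathbb E\frac{\chi(u)}{p(u)}=\frac{\nu[\chi]}M\le\frac\Lambda M.$$

Now fix $R\ge2$ and the reference sample. For each arm $j$, let $\ell_j$ be its $R$-th smallest reference score and $G_j$ the distribution function of its score. Let $D_j$ be the set of its items that are inactive or score at most $\ell_j$. Put $d_j=P_j(D_j)$, so $d_j\ge G_j(\ell_j)>0$ almost surely.

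Define a potential equal to $1/(d_jp(u))$ while the loop runs for arm $j$, and equal to $0$ afterwards. Consider one episode inside the loop.

- It replaces $u$ with probability $P_j(s<s(u))\,p(u)$. The expected potential removed is $P_j(s<s(u))/d_j$.
- The loop continues with a replacement $z$ only if $z$ belongs to arm $j$ and $z\notin D_j$. Such winners have density $p(z)$ with respect to $P_j$. The expected potential added is $P_j(s<s(u),\ z\notin D_j)/d_j$.

While the loop runs, all of $D_j$ scores strictly below $u$. The potential thus falls by $1$ in expectation per episode. The expected length of the loop is at most the expected initial potential, which is

$$\sum_j\frac{1-d_j}{d_j}\le\sum_j\frac{P_j[\chi]}{G_j(\ell_j)}.$$

The variable $G_j(\ell_j)$ stochastically dominates the $R$-th smallest of $M$ independent uniforms, whose reciprocal has mean $M/(R-1)$. Averaging over the reference sample and $R$ bounds the ordinary episodes in the loop by

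$$\nu[\chi]\sum_{r=2}^M\frac1{r-1}\le\Lambda^2.$$

In particular, the algorithm stops almost surely.

**(b)** The range of $\omega$ is immediate, as is the mean for inactive items. Fix an active item $z$ of arm $i$ and condition on the reference sample. Let $u_0$ be the first winner, and let $W_i$ refer to the first episode. It suffices to prove

$$\mathbb E[\omega(z)\mid u_0]=\Pr(W_i<s(z)\mid u_0).\tag{4}$$

If $u_0$ belongs to another arm, then $\sigma_i=W_i$ and (4) holds. Suppose instead that it belongs to arm $i$, and fix any $R\le k(z)$. Then $\ell\le s(z)$. For a possible winner $u$, define

$$h(u)=\begin{cases}\Pr\big(W_i<s(z)\mid W_i<s(u)\big)&\text{if $u$ belongs to arm $i$},\\ \mathbf 1\{s(u)<s(z)\}&\text{otherwise.}\end{cases}$$

By independence, $h(u)$ is the conditional probability that all arms other than $i$ score below $z$ in an episode won by $u$.

Consider an iteration that starts from $u$. In the episode it accepts, let $u'$ be the winner and $W'$ the highest score outside arm $i$. Acceptance conditions each participating arm to score below $u$. So $W'$ has the law of $W_i$ given $W_i<s(u)$, whether or not arm $i$ is omitted. Hence

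$$\mathbb E\,h(u')=\Pr(W'<s(z))=h(u).$$

Thus $h(u)$ is a bounded martingale along the loop.

Its final value is $\mathbf 1\{\sigma_i\le s(z)\}$. This is clear if the final $u$ belongs to another arm. Otherwise $u$ is inactive or scores at most $\ell$. In either case $s(u)\le s(z)$, and both quantities equal $1$.

It follows that $\Pr(\sigma_i\le s(z)\mid u_0,R)=h(u_0)$ for every $R\le k(z)$. That event has probability $k(z)/M$, which cancels the weight $M/k(z)$ and proves (4).

**(c)** The $r$-th smallest reference item of arm $j$ has $k(z)\ge r$. Therefore

$$\hat\nu[\omega]\le\hat\nu[\chi]+\sum_{r\le M}\frac1r\le\hat\nu[\chi]+\Lambda.$$

Cauchy–Schwarz gives $(\hat\nu[b\omega])^2\le\hat\nu[b^2\omega]\,\hat\nu[\omega]$. By part (b),

$$\mathbb E\big(\hat\nu[b\omega]\big)^2\le\mathbb E\Big[\hat\nu[b^2q]\,\big(\hat\nu[\chi]+\Lambda\big)\Big]\le\nu[b^2q]\Big(\nu[\chi]+\frac1M+\Lambda\Big).$$

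The last step uses the independence of distinct reference items, and the term $1/M$ covers the diagonal. Lemma B.1(c) finishes the proof. ∎

## D Proof of the variance lemma

**Lemma D.1.** *Fix a pilot and a design satisfying Lemmas B.1 and B.2. Then every $g\in\mathcal G$ satisfies $\mathbb E(\hat v(g)-v(g))^2\le C\Lambda/M^2$.*

**Proof.** Write $q=q^\mu$ and drop $g$ from the notation.

**The weights.** Fix an item and condition on the first reference sample. By Lemma C.1(b), $\tilde q$ is an average of $N$ independent variables in $[0,M]$ with mean $q$. Since $M/N=\alpha$, its variance is at most $q\alpha$. The Chernoff bound gives $\Pr(\tilde q<q/2)\le e^{-x/8}$, where $x=q/\alpha$. Splitting on this event,

$$\mathbb E\Big(\frac{\tilde q+\alpha-q}{\tilde q+\alpha}\Big)^2\le\frac{4(q\alpha+\alpha^2)}{(q+\alpha)^2}+(1+x)^2e^{-x/8}\le\frac{C\alpha}{q+\alpha},$$

$$\mathbb E\frac q{(\tilde q+\alpha)^2}\le\frac4{q+\alpha}+\frac x\alpha e^{-x/8}\le\frac C{q+\alpha}.$$

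Multiply by $\bar\varphi^2$ and integrate against $\nu$. Lemma B.2 gives $\mathbb E\,\nu[(\bar\varphi-bq)^2]\le C\alpha n=C/M$. Together with Lemma B.1(b), we obtain

$$\mathbb E\,\nu[(\varphi-bq)^2]\le\frac CM,\qquad\mathbb E\,\nu[b^2q]\le Cn.\tag{5}$$

**The mean.** Now condition on $b$, and let $\hat\nu$ be the second reference sample. We have $\mathbb E\,U=v$. The law of the winner gives $\mathbb E\,A=\nu[bq]$, and Lemma C.1(b) gives $\mathbb E[B\mid\hat\nu]=\hat\nu[bq]$. Thus $\hat v$ is unbiased, and

$$\operatorname{Var}\hat v=\operatorname{Var}A+\mathbb E\operatorname{Var}(B\mid\hat\nu)+\operatorname{Var}\big(U-\hat\nu[bq]\big).$$

**The variance.** The first term is at most $\nu[b^2q]/N$. The probes are independent given $\hat\nu$, so Lemma C.1(c) bounds the second by $3\Lambda\,\nu[b^2q]/N$.

For the third, take the orthogonal Hoeffding decomposition $\Phi=\sum_{S\subseteq[n]}\Phi_S$. Here $\Phi_S$ depends on the coordinates in $S$ and has mean zero in each of them. For nonempty $S$, the average of $\Phi_S$ over the reference tuples has variance $M^{-|S|}\,\mathbb E\,\Phi_S^2$. These averages are uncorrelated.

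The terms with $|S|\ge2$ contribute at most $M^{-2}\operatorname{Var}\Phi\le M^{-2}$. Subtracting $\hat\nu[bq]$ changes only the terms with $|S|\le1$. By (2), the term of arm $i$ becomes $\varphi-bq$ up to a constant. Hence

$$\operatorname{Var}\big(U-\hat\nu[bq]\big)\le\frac{\nu[(\varphi-bq)^2]}M+\frac1{M^2}.$$

Average over $b$, and apply (5) with $N=nM^2$. ∎

## E Lower Bound Proofs

### E.1 Proof of Theorem 4.1

**Instances.** Let $D$ be the least integer with $\beta^D\le1/2$, so that $\beta^D\ge1/4$. Put $\Delta=\frac1{16}\sqrt{nd/K}$. Draw a set $S\subseteq[n]\times[d]$ of *good* pairs by including each pair independently with probability $1/n$.

In each episode, arm $i$ starts with an independent uniform type $a\in[d]$. Its state displays $(i,a)$ and its number of pulls. Its first $D$ pulls pay nothing. The $D$-th pull *completes* the arm and moves it to an absorbing state. With probability $\frac12+\Delta\mathbf 1\{(i,a)\in S\}$ this state pays $1$ per pull, and otherwise it pays $\frac12$.

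**The class.** For $S'\subseteq[n]\times[d]$, let $f_{S'}$ equal $2$ on absorbing states, $1$ on other states displaying a pair in $S'$, and $0$ elsewhere. Let $\mathcal F=\{f_{S'}:|S'|\le8d\}$, which has at most $n^{8d}$ members.

A good pair is present in an episode with probability at least $1-1/e$. Also $\Pr(|S|>8d)\le1/8$. Since $1-1/e-1/8>1/2$,

$$\mathbb E\max_{f\in\mathcal F}V(f)\ge\beta^DH\Big(\frac34+\frac\Delta4\Big).\tag{6}$$

**The learner's value.** The *target* of an episode is the pair that the learner would complete first if the episode never ended, if there is one. It is determined by the past, the types, and the learner's randomness.

If the target's absorbing state pays $y$, the discounted return is at most $\beta^DHy$. This is clear for $y=1$. For $y=\frac12$, a reward of $1$ requires $D$ further unpaid pulls. Placing these as late as possible bounds the return, for some $0\le t\le\infty$, by

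$$\beta^DH\Big(\frac{1-\beta^t}2+\beta^{t+D}\Big)\le\frac{\beta^DH}2.$$

So, if $X$ is the number of episodes with a good target,

$$\mathbb E\sum_kV(\pi_k)\le\beta^DH\Big(\frac{3K}4+\frac\Delta2\,\mathbb EX\Big).\tag{7}$$

**Change of measure.** For a pair $e$, let $X_e$, $Z_e$ and $B_e$ count the episodes in which it is the target, is completed, and is present, respectively. Then $X_e\le B_e$ and $\mathbb EB_e^2\le2K^2/d^2$. Moreover,

$$\sum_eX_e\le K,\qquad\sum_e\mathbb EZ_e\le K\sum_{t\ge1}\beta^{tD-1}\le2K.$$

Let $\mathbb E_1$ and $\mathbb E_0$ condition on $e\in S$ and $e\notin S$. Each completion of $e$ contributes at most $4\Delta^2$ to the KL divergence of the second law from the first. Apply Pinsker's inequality conditionally on all types and on $S\setminus\{e\}$, and then Cauchy–Schwarz. This gives

$$\mathbb E_1X_e\le\mathbb E_0X_e+\frac{2K\Delta}d\sqrt{\mathbb E_0Z_e}.$$

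For nonnegative variables, $\mathbb E_0\le\frac87\mathbb E$. Summing over the $nd$ pairs,

$$\mathbb EX=\frac1n\sum_e\mathbb E_1X_e\le\frac K7+2K\Delta\sqrt{\frac{16K}{7nd}}=\frac K7+\frac K{2\sqrt7}\le\frac K3.$$

By (6) and (7), the regret averaged over $S$ is at least $\beta^DH\Delta K/12\ge H\sqrt{ndK}/768$. ∎

### E.2 Proof of Theorem 4.2

**Instances.** Each arm has a hidden bit, which it pays on every pull. Its state displays its arm number and, after its first pull, the bit. Under $\mathbb P_0$ the bits are independent and uniform. For a set $S$ of $k$ arms, $\mathbb P_S$ conditions the bits in $S$ to have odd sum. The arms are then $(k-1)$-wise independent.

Let $f_S$ rank revealed ones first, then unrevealed arms in $S$, then other unrevealed arms, and revealed zeros last. Let $\mathcal F=\{f_S:|S|=k\}$.

**Regret in one episode.** Given the past and its own randomness, the learner reveals arms in some fixed order as long as it sees only zeros. Extend this order to all arms if necessary. Let $J$ be the number of zeros before the first one in this order, with $J=\infty$ if there is no one. The learner's value is at most

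$$H\,\mathbb E\,2^{-J}=H\Big(1-\sum_{t\ge1}2^{-t}\Pr(J\ge t)\Big),$$

and equality holds for $f_S$.

Under $\mathbb P_S$, every order has $\Pr(J\ge t)=2^{-t}$ for $t<k$. The order of $f_S$ has $\Pr(J\ge k)=0$. An order whose first $k$ arms do not form $S$ has $\Pr(J\ge k)=2^{-k}$, and so has regret at least $H4^{-k}$.

**Finding $S$.** The observations under $\mathbb P_0$ and $\mathbb P_S$ can be coupled to agree until some episode reveals every arm of $S$. Draw $S$ uniformly. Under $\mathbb P_0$, the probability that this happens within $K$ episodes is at most

$$\frac K{\binom nk}\sum_{t\ge1}2^{-t}\binom tk=\frac{2K}{\binom nk}.$$

Also under $\mathbb P_0$, a given episode's order begins with $S$ with probability $1/\binom nk$. Under $\mathbb P_S$, averaged over $S$, it therefore does so with probability at most $(2K+1)/\binom nk\le1/2$.

The average regret is at least $\frac12HK4^{-k}=4^{-k}K$. ∎
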